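# Exact Feature-Uniform Safe Sets for Adaptive Robust Control via Error Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state-feedback control of constrained nonlinear discrete-time systems that are affine in an unknown function $f=W\phi$. The features have norm at most one, $f$ has a known compact convex range bound, the weights lie within Euclidean distance $r$ of a prior mean, and the noise lies in a compact convex neighborhood of the origin. We determine exactly the initial states from which safety can be guaranteed for every feature map and every prior mean. They are the winning states of a perfect-information game in which an opponent forecasts $f$ at each step and then deviates from its forecasts with total squared error at most $r^2$. The game involves neither features nor weights. From every winning state, a certainty equivalent controller with a dead-zone gradient estimator is safe. From every other state, there are softmax features and a prior mean for which every controller can fail, even one that knows the features, probes the plant, or randomizes. The characterization covers all closed trajectory specifications and mean-reverting parameter drift. For stabilizable linear plants with convex constraints surrounding the origin, $N$ rounds of the game suffice up to an $O(1/N)$ inflation of the constraints. In a planar example, the tolerable radius is positive, although it is zero for feature-uniform designs that do not anticipate learning.

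## I. Introduction

A controller that learns about its environment must respect state and input constraints before it has learned anything. The first question about such a controller is therefore from which states, and under how much uncertainty, it can safely be switched on.

Sinha, Harrison, Richards, and Pavone [1] address this question for dynamics with an unknown term $W\phi(x)$. They cancel the matched part of an estimate and pass the remainder to robust model predictive control (MPC). In their simulations, this roughly doubles the tolerable uncertainty. Their guarantee uses no property of the features except $\|\phi\|\le 1$ [1, Remark 7], which is why it applies to neural networks. We call a guarantee *feature-uniform* if it holds for all such features and all prior means, given the prior radius and a bound on the range of $f$.

The condition in [1] is only sufficient. It leaves open how much more could be tolerated with a different estimator, a different cancellation rule, or a controller that experiments on the plant. Dynamic programming answers this in principle [2]. However, its state includes the set of all weights consistent with the data, whose complexity grows with time and with the number of features.

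In this work, we give the exact answer for feature-uniform guarantees. The set of consistent weights can be replaced, with no loss, by a point forecast and a radius. The radius acts as a budget that is spent whenever the forecast proves wrong. Safe adaptive control thereby becomes a robust control problem with a fully observed state.

### A. Related Work

We review the estimation and invariance results that we use, and then the closest results on constrained adaptation.

*1) Adaptive Control:* Projection and dead-zone estimators have long been known to have square-summable prediction errors [3], [4]. Worst-case bounds for least-mean-squares (LMS) prediction, and their optimality, appear in [5], [6]. The use of orthogonal inputs for lower bounds comes from this literature.

Exact limits for closed-loop adaptation are rarer. Xie and Guo [7] found the critical Lipschitz constant for stabilizing scalar systems. Rantzer [8] solved an unconstrained minimax problem for a class of linear systems. Recently, Ho [9] computed the minimax peak of a scalar system with one unknown pole and showed that certainty equivalence attains it. That result certifies one instance of the framework in [10]. It concerns a fixed scalar model, whereas ours treats every dimension and the worst case over models. Neither implies the other.

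*2) Robust Control:* We use the backward recursion for robust invariant sets [11], applied to a state that includes the budget. Affine disturbance feedback [12] gives convex inner approximations. Our finite-horizon bound averages staggered plans, an idea from averaging fixed horizon control [13].

*3) Adaptive Robust MPC:* Standard schemes [1], [14], [15] need a terminal set that is invariant under the whole current uncertainty. The LMS energy bound is used in [14], [15] to prove stability, and in [16] to bound tracking errors and violations of soft constraints. Some schemes predict future learning within the horizon [17], [18]. Adaptive barrier functions trade a safety margin against parameter error in continuous time [19], [20]. These works give sufficient conditions for safety. Saligrama [21] gives regret lower bounds for safe controllers. We know of no earlier necessary and sufficient condition for feature-uniform safety.

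### B. Contributions

We assume a measured state, a continuous plant that is affine in $f$, compact constraints, convex noise and range sets, and Euclidean priors (Assumptions 1 and 2). No matching or excitation condition is needed.

Our main result, Theorem 1, shows that every feature map and prior mean admit a safe controller if and only if the initial state wins a *budget game*. One certainty equivalent design then works for all of them. Thus, in the worst case over models, neither probing nor any further use of the data enlarges the safe set. For constant weights and finitely many features, the Chebyshev center used in [1] is an optimal estimator in this sense.

We derive three consequences.

1. Under a kernel norm bound on each scalar component of $f$, the game determines the kernel-uniform tolerance within a factor of two (Corollary 1).
2. For stabilizable linear plants with constant weights and convex constraints surrounding the origin, a finite game suffices up to a small inflation of the constraints (Theorem 2).
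3. For the same plants, a design that does not anticipate learning recovers a fraction of order $\sqrt\epsilon$ of the tolerable radius if its constraints are inflated by $1+\epsilon$. This order is sharp, and without inflation the fraction can be zero (Theorem 2 and Proposition 2).

### C. Organization

We state the problem in §II and study the game in §III. In §IV we prove the characterization and its consequences. We verify two estimators in §V, analyze an example in §VI, and discuss limitations in §VII.

## II. Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm or its induced norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb B$ for the closed unit ball, and $\Pi_{\mathcal C}$ for projection onto a closed convex set $\mathcal C$. Consider

$$x(t+1)=\Psi\big(x(t),u(t),f(x(t),t)\big)+v(t),\qquad \Psi(x,u,g):=a(x,u)+G(x,u)g. \tag{1}$$

The state $x(t)\in\mathbb R^n$ is measured, $u(t)\in\mathcal U$ is the input, $v(t)\in\mathcal V$ is noise, and $f$ is an unknown function with values in $\mathbb R^q$. The state constraint is $\mathcal X$, and $\mathcal F$ is a known bound on the range of $f$.

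**Assumption 1 (structure).** The maps $a$ and $G$ are known and continuous on $\mathbb R^n\times\mathcal U$. The sets $\mathcal X$ and $\mathcal U$ are nonempty and compact. The vectors $x$ and $f$ are split into $k\ge1$ blocks so that

$$G=\operatorname{diag}(G_1,\dots,G_k),\qquad \mathcal V=\textstyle\prod_i\mathcal V_i,\qquad \mathcal F=\prod_i\mathcal F_i.$$

The sets $\mathcal V$ and $\mathcal F$ are nonempty, compact, and convex, and $0\in\operatorname{int}\mathcal V$.

For $k=1$, the block structure imposes no restriction. Each $a_i$ and $G_i$ may depend on the whole state and input. In particular, unknown input gains are included.

**Definition 1.** A *model* consists of feature maps $\phi_i:\mathbb R^n\to\mathbb R^{d_i}$ with $\|\phi_i(x)\|\le1$ on $\mathcal X$, and prior means $\bar W_i$, for $i=1,\dots,k$. We allow $d_i=\infty$, in which case features and rows of weights lie in $\ell_2$.

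**Assumption 2 (prior knowledge).** We have $f_i(x,t)=W_i(t)\phi_i(x)$, and $f(x,t)\in\mathcal F$ for all $x\in\mathcal X$ and $t\ge0$. Moreover,

$$\|W_i(0)-\bar W_i\|_F\le r_i,\qquad \big\|W_i(t+1)-\bar W_i-\lambda_i(W_i(t)-\bar W_i)\big\|_F\le\mu_i, \tag{2}$$

for known $r_i\ge0$, $\lambda_i\in[0,1]$, and $\mu_i\ge(1-\lambda_i)r_i$. We call such weights *admissible*.

The main case is that of *constant weights*, $\lambda_i=1$ and $\mu_i=0$. Taking also $a=Ax+Bu$, $G=I$, and one block per row gives the setting of [1] with ball priors, box noise, and the known range bound of [1, Remark 4].

**Definition 2.** A *specification* is a set $\mathcal T\subseteq(\mathcal X\times\mathcal U)^{\mathbb N}$ that is closed in the product topology. A *controller* is a causal rule for choosing inputs in $\mathcal U$, and it may depend on the model. It *enforces* $\mathcal T$ from $x_0$ if the trajectory with $x(0)=x_0$ belongs to $\mathcal T$ for all admissible weights and all noise sequences in $\mathcal V$.

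*Safety* is the specification $\mathcal T=(\mathcal X\times\mathcal U)^{\mathbb N}$. One may add a convergence envelope, or a bound $\sum_t h(x(t),u(t))\le\gamma$ for a continuous cost $h\ge0$, since these conditions are closed.

Our converse also covers random noise. We call a noise law on $\mathcal V$ *regular* if, on each compact subset of $\operatorname{int}\mathcal V$, it dominates a positive multiple of Lebesgue measure. Uniform and truncated Gaussian laws are regular. A *randomized controller* chooses each input as a Borel function of the history and an independent random seed.

## III. The Budget Game

### A. Rules

The game is played between a controller and an opponent, who holds a budget $b\in\mathbb R^k_{\ge0}$. Each round has three moves, all of which are observed.

1. The opponent announces a *forecast* $p\in\mathcal F$.
2. The controller chooses $u\in\mathcal U$.
3. The opponent gives a *reply* $(g,v)\in\mathcal F\times\mathcal V$. The reply must be *legal*, meaning that $\|g_i-p_i\|\le b_i$ for every $i$.

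The state and budget then become

$$x^+=\Psi(x,u,g)+v,\qquad b_i^+=\lambda_i\sqrt{b_i^2-\|g_i-p_i\|^2}+\mu_i. \tag{3}$$

The initial budget is $r$. For constant weights, legality throughout the game means exactly that

$$\sum_t\|g_i(t)-p_i(t)\|^2\le r_i^2\qquad\text{for every } i.$$

### B. Invariant Sets

A history $\omega=(x(0),u(0),\dots,u(t-1),x(t))$ is *compliant* if it is an initial segment of a member of $\mathcal T$. Since $\mathcal T$ is compact, the compliant histories of each length form a compact set. Since $\mathcal T$ is closed, a trajectory belongs to $\mathcal T$ if all its initial segments are compliant. The distance between histories of equal length is the largest distance between corresponding entries.

Let $\mathcal S_0(b)$ be the set of compliant histories, and define

$$\begin{aligned}
\mathcal U_N(\omega,b,p)&:=\{u\in\mathcal U:\ (\omega,u,x^+)\in\mathcal S_N(b^+)\text{ for every legal reply}\},\\
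\mathcal S_{N+1}(b)&:=\{\omega\text{ compliant}:\ \mathcal U_N(\omega,b,p)\neq\emptyset\text{ for every }p\in\mathcal F\}.
\end{aligned} \tag{4}$$

By backward induction, $\omega\in\mathcal S_N(b)$ exactly when the controller can keep the history compliant for $N$ more rounds. Both families decrease with $N$. We set

$$\mathcal S(b):=\bigcap_N\mathcal S_N(b),\qquad \mathcal U_\infty(\omega,b,p):=\bigcap_N\mathcal U_N(\omega,b,p).$$

For safety, only the last state of a compliant history matters. The recursion then runs in dimension $n+k$, starting from $\mathcal S_0(b)=\mathcal X$:

$$\mathcal S_{N+1}(b)=\big\{x\in\mathcal X:\ \forall p\ \exists u\ \forall\text{ legal }(g,v):\ \Psi(x,u,g)+v\in\mathcal S_N(b^+)\big\}. \tag{5}$$

**Lemma 1.** If $\omega\in\mathcal S(b)$ and $p\in\mathcal F$, then $\mathcal U_\infty(\omega,b,p)$ is nonempty and compact. For histories of each fixed length, $\mathcal U_\infty$ has a closed graph.

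*Proof.* We show by induction that $\mathcal S_N$ and $\mathcal U_N$ have closed graphs. This holds for $\mathcal S_0$. Suppose it holds for $\mathcal S_N$, and let $(\omega^j,b^j,p^j,u^j)\to(\omega,b,p,u)$ with $u^j\in\mathcal U_N(\omega^j,b^j,p^j)$.

Let $(g,v)$ be legal for $(b,p)$. Define $g_i^j$ as the projection of $g_i$ onto $p_i^j+b_i^j\mathbb B$. This point lies on the segment from $p_i^j$ to $g_i$, so it belongs to $\mathcal F_i$. Thus $(g^j,v)$ is legal for $(b^j,p^j)$, and $g^j\to g$. Continuity of (3) gives $u\in\mathcal U_N(\omega,b,p)$. Hence $\mathcal U_N$ has a closed graph. By compactness of $\mathcal U$, so does $\mathcal S_{N+1}$.

If $\omega\in\mathcal S(b)$, the sets $\mathcal U_N(\omega,b,p)$ are nested, compact, and nonempty. Their intersection is therefore nonempty. ∎

### C. Finite Attacks

We next show that when the opponent can win, it can do so with finitely many moves and with room for error.

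**Definition 3.** An *attack* on $(\omega,b)$ with tolerance $\eta>0$ is a finite rooted tree with the following data and property.

- Each inner node $\nu$ carries a forecast $p_\nu$ and a finite Borel partition of $\mathcal U$. Each cell labels one outgoing edge and carries a reply $(g,v)$. Along every path, the replies are legal for the budget that starts at $b$.
- A *run* starts at the root and follows the edges selected by the inputs. At each step, the next state may be any point within $\eta$ of $\Psi(x,u,g)+v$.
- Every run that starts from a history within $\eta$ of $\omega$ has a noncompliant history when it reaches a leaf.

**Lemma 2.** If $\omega\notin\mathcal S_N(b)$, there is an attack on $(\omega,b)$ of depth at most $N$.

*Proof.* We use induction on $N$. If $\omega$ is noncompliant, a single leaf suffices, because noncompliance is an open condition.

Otherwise $N\ge1$, and some forecast $p$ has $\mathcal U_{N-1}(\omega,b,p)=\emptyset$. Let $x$ be the last state of $\omega$. For each $u\in\mathcal U$, some legal reply $(g_u,v_u)$ leads to a history $\omega_u$ and budget $b_u$ with $\omega_u\notin\mathcal S_{N-1}(b_u)$. The induction hypothesis gives an attack on $(\omega_u,b_u)$ with some tolerance $\eta_u$. Choose $\epsilon_u\in(0,\eta_u/2]$ such that

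$$\|\Psi(x',u',g_u)-\Psi(x,u,g_u)\|\le\eta_u/2\quad\text{whenever }\|x'-x\|\le\epsilon_u,\ \|u'-u\|\le\epsilon_u .$$

Finitely many of the balls $u+\epsilon_u\mathbb B$ cover $\mathcal U$. Take a Borel partition subordinate to this cover, and give the root the forecast $p$. To the cell associated with $u$, attach the reply $(g_u,v_u)$ and the attack on $(\omega_u,b_u)$. Let $\eta$ be the smallest of the selected $\epsilon_u$.

After one step through that cell, any run is within $\eta_u$ of $\omega_u$. The remainder is therefore a run of the attached attack. ∎

## IV. Optimal Adaptive Robust Control

We first state what we require of an estimator. We then prove that the game describes the adaptive problem exactly, and derive consequences for other priors and for linear plants.

### A. Learning Desiderata

The estimator must explain each observed transition as a legal round of the game. It need not identify $f$.

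**Assumption 3 (online learning).** Before $u(t)$ is chosen, the estimator returns $p(t)\in\mathcal F$. After $x(t+1)$ is observed, it returns $(g(t),\hat v(t))$. Let $b(0)=r$, and update $b(t)$ by (3). For all admissible weights and noise, and as long as $x(0),\dots,x(t)\in\mathcal X$, the pair $(g(t),\hat v(t))$ is a legal reply for $(b(t),p(t))$, and

$$x(t+1)=\Psi(x(t),u(t),g(t))+\hat v(t). \tag{6}$$

Lemma 3 in §V provides such an estimator for every model.

### B. Certainty Equivalent Control and Its Optimality

Let $\omega(t)$ be the history at time $t$. We use any input satisfying

$$u(t)\in\mathcal U_\infty\big(\omega(t),b(t),p(t)\big). \tag{7}$$

For example, the lexicographically smallest element is a Borel choice by Lemma 1. One may instead take an element closest to the input proposed by a performance controller. We call (7) certainty equivalent because the learned model enters only through the point forecast $p(t)$, with $b(t)$ setting the robustness margin.

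**Theorem 1.** Let Assumptions 1 and 2 hold, and fix a specification $\mathcal T$ and an initial state $x_0$.

**(a)** If $x_0\in\mathcal S(r)$, then for every model, the law (7) with any estimator satisfying Assumption 3 is well defined and enforces $\mathcal T$.

**(b)** If $x_0\notin\mathcal S(r)$, there is a model for which no controller enforces $\mathcal T$. Its features are the outputs of one finite softmax layer with logits affine in $x$, shared by all blocks. Moreover, for iid noise with a regular law, there is $\delta_0>0$ such that every randomized controller violates $\mathcal T$ with probability at least $\delta_0$ for some admissible weights of this model.

Consequently, every model admits a controller that enforces $\mathcal T$ from $x_0$ if and only if $x_0\in\mathcal S(r)$.

*Proof of (a).* Suppose $\omega(t)\in\mathcal S(b(t))$. Then all states so far lie in $\mathcal X$, and Lemma 1 shows that (7) has a solution. By Assumption 3, the next transition is a legal round. Definition (4) gives $\omega(t+1)\in\mathcal S_N(b(t+1))$ for every $N$. By induction, every history is compliant, so the trajectory belongs to $\mathcal T$. ∎

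The idea of the converse is to let a small part of the noise select a previously unused feature at each step. The prior weight of that feature is the opponent's forecast, and its weight error is the opponent's deviation.

*Proof of (b).* Choose $N$ with $x_0\notin\mathcal S_N(r)$. Lemma 2 gives an attack on $(x_0,r)$ with tolerance $\eta$. Assign arbitrary forecasts in $\mathcal F$ to its leaves.

*Step 1: the model.* Let $\mathcal Y$ be a compact set containing every state reachable from $x_0$ in at most $N$ steps of

$$x^+\in\Psi(x,\mathcal U,\mathcal F)+\mathcal V+\eta\mathbb B.$$

Set $M:=\operatorname{diam}(\mathcal F)\max_{\mathcal Y\times\mathcal U}\|G\|$. Choose $\sigma,\bar\sigma>0$ with $\sigma\mathbb B\subseteq\mathcal V\subseteq\bar\sigma\mathbb B$. Choose $\epsilon\in(0,1)$ with $2\epsilon\bar\sigma\le\eta$, and put $\alpha:=\epsilon\sigma/6$.

To each node $\nu$ we assign a finite set of *centers* $\Xi_\nu\subset\mathbb R^n$. The root receives $\{x_0\}$. Every other $\Xi_\nu$ has a point within $\alpha$ of each point of $\mathcal Y$. By perturbing finer nets, we make these sets pairwise disjoint. Let $\Xi$ be their union, and choose $\beta\in(0,\alpha]$ so that distinct centers are at least $3\beta$ apart.

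We use one feature per center:

$$\phi_\xi(x):=\frac{\exp(-\ell\|x-\xi\|^2)}{\sum_{\xi'\in\Xi}\exp(-\ell\|x-\xi'\|^2)}. \tag{8}$$

The terms $\|x\|^2$ cancel, so this is a softmax layer with affine logits. Since $\phi(x)$ is a probability vector, $\|\phi(x)\|\le1$. Stack the blocks of weights into one matrix. For $\xi\in\Xi_\nu$, let column $\xi$ of $\bar W$ be $p_\nu$.

If $\|x-\xi\|\le\beta$, every other center is at least $2\beta$ from $x$. Hence $1-\phi_\xi(x)\le|\Xi|e^{-3\ell\beta^2}$. Choose $\ell>0$ so that $M|\Xi|e^{-3\ell\beta^2}\le\alpha$.

Suppose all columns of a matrix $W$ lie in $\mathcal F$, and column $\xi$ equals $g$. Then $W\phi(x)\in\mathcal F$ for every $x$, and

$$\|\Psi(x,u,W\phi(x))-\Psi(x,u,g)\|\le\alpha\qquad\text{for }x\in\mathcal Y\cap(\xi+\beta\mathbb B),\ u\in\mathcal U. \tag{9}$$

The model is now fixed. It does not depend on the controller.

*Step 2: a scripted experiment.* Take any controller for this model. We feed it states without yet choosing the weights. Start at the root with $x(0)=\xi_0=x_0$.

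At an inner node, let $p(t)$ be its forecast. The input $u(t)$ selects a reply $(g(t),v^\circ(t))$ and a child $\nu$. Define

$$y(t):=\Psi(x(t),u(t),g(t))+(1-\epsilon)v^\circ(t)\in\mathcal Y.$$

Let $\xi_{t+1}$ be the point of $\Xi_\nu$ closest to $y(t)$, with ties broken in a fixed order. Report any state $x(t+1)\in\xi_{t+1}+\beta\mathbb B$.

Then $\|x(t+1)-y(t)\|\le2\alpha$. The distance from $x(t+1)$ to $\Psi(x(t),u(t),g(t))+v^\circ(t)$ is therefore at most $2\alpha+\epsilon\bar\sigma\le\eta$. So the script is a run of the attack, and it stays in $\mathcal Y$. It ends at some time $T\le N$ with a noncompliant history.

We call $(\xi_0,\dots,\xi_T)$ its *itinerary*. There are finitely many possible itineraries. Each consists of distinct centers and determines all the forecasts, replies, and budgets along the run.

*Step 3: weights for an itinerary.* Fix an itinerary and a block, and omit the block index. For $t<T$, put

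$$e(t):=g(t)-p(t),\qquad s(t):=\sqrt{b(t)^2-\|e(t)\|^2},$$

so that $b(t+1)=\lambda s(t)+\mu$. The inequality $(1-\lambda)b(t)\le\mu$ holds at $t=0$ and is preserved by this recursion. It implies $s(t)\le b(t+1)$. Choose $\theta_t\in[0,1]$ with $s(t)=\theta_tb(t+1)$.

Let $\mathbf 1_\xi$ denote the coordinate vector of feature $\xi$. Set $Z_t=0$ for $t\ge T$, and define

$$\begin{aligned}
Z_t&:=e(t)\mathbf 1_{\xi_t}^\top+\theta_tZ_{t+1}\qquad(t<T),\\
W(t)&:=\bar W+Z_t+\sum_{j<\min(t,T)}\lambda^{t-j}e(j)\mathbf 1_{\xi_j}^\top .
\end{aligned} \tag{10}$$

For constant weights, this is simply $W=\bar W+\sum_{j<T}e(j)\mathbf 1_{\xi_j}^\top$.

Because the centers are distinct, backward induction gives

$$\|Z_t\|_F^2=\|e(t)\|^2+\theta_t^2\|Z_{t+1}\|_F^2\le\|e(t)\|^2+s(t)^2=b(t)^2.$$

In particular, $\|W(0)-\bar W\|_F\le r$. For $t<T$,

$$W(t+1)-\bar W-\lambda(W(t)-\bar W)=(1-\lambda\theta_t)Z_{t+1},$$

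whose norm is at most $b(t+1)-\lambda s(t)=\mu$. For $t\ge T$, the left side is zero. Thus (2) holds.

In each block, every column of $W(t)$ either equals its prior value or lies on a segment from $p(j)$ to $g(j)$. Hence all columns of the stacked matrix lie in $\mathcal F$, and the weights are admissible. Finally, for $t<T$, column $\xi_t$ of $W(t)$ equals $g(t)$.

*Step 4: the script is a true trajectory.* Take any scripted history and the weights (10) for its itinerary. The noise needed to produce this history in (1) is

$$v(t)=x(t+1)-\Psi\big(x(t),u(t),W(t)\phi(x(t))\big).$$

By (9), $v(t)$ is within $3\alpha=\epsilon\sigma/2$ of $(1-\epsilon)v^\circ(t)$. Convexity gives

$$v(t)\in(1-\epsilon)\mathcal V+\tfrac\epsilon2\mathcal V=(1-\tfrac\epsilon2)\mathcal V\subset\operatorname{int}\mathcal V. \tag{11}$$

With these weights and this noise, a deterministic controller reproduces the scripted history. It therefore violates $\mathcal T$.

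*Step 5: random noise.* Consider a randomized controller. Run the script with each $x(t+1)$ drawn uniformly from $\xi_{t+1}+\beta\mathbb B$, and let $\mathbb Q$ be the resulting law. Let $J$ bound the number of itineraries. Some itinerary has $\mathbb Q$-probability at least $1/J$. Fix its weights (10), and let $E$ be the set of scripted histories with this itinerary.

By regularity, the noise law dominates $c_0$ times Lebesgue measure on $(1-\epsilon/2)\mathcal V$, for some $c_0>0$. Put $c:=\min\{1,c_0\operatorname{vol}(\beta\mathbb B)\}$.

Condition on the seed and on a history that has followed the itinerary so far. Suppose the next input makes the script select the next center of the itinerary. By (11), the true conditional law of the next state dominates $c$ times its scripted law. Multiplying over at most $N$ steps and averaging over the seed gives

$$\mathbb P(E)\ge c^N\,\mathbb Q(E)\ge c^N/J=:\delta_0 .$$

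Every history in $E$ is noncompliant, and $\delta_0$ does not depend on the controller. ∎

**Remark 1.** If Assumption 2 holds with probability at least $1-\delta$, part (a) gives safety for all time with probability at least $1-\delta$. This is the notion of safety used in [1].

**Remark 2.** Theorem 1 also determines optimal worst-case costs. Apply it to the specifications $\sum_t h(x(t),u(t))\le\gamma$, with $h\ge0$ continuous. The supremum over models of the constrained minimax cost equals the infimum of those $\gamma$ for which $x_0\in\mathcal S(r)$.

### C. Kernel Priors and Exogenous Features

The converse uses a nonzero prior mean. Kernel-based methods such as [22] often assume instead that each scalar component $f_i$ has norm at most $r_i$ in a reproducing kernel Hilbert space. For kernels bounded by one on the diagonal, this means

$$f_i(x)=w_i^\top\phi_i(x),\qquad\|w_i\|\le r_i,\qquad\|\phi_i(x)\|\le1. \tag{12}$$

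Write $\mathcal S(b;\mathcal F)$ to show the dependence on the range bound.

**Corollary 1.** Let Assumption 1 hold with scalar $f_i$. Let the weights be constant, with $r_i>0$, and put $\mathcal F_r:=\prod_i[-r_i,r_i]$. Let $\mathcal K(r)$ be the set of states from which, for every choice of $\phi_1,\dots,\phi_k$, some controller enforces $\mathcal T$ for all $f$ satisfying (12). Then

$$\mathcal S(r;\mathcal F_r)\subseteq\mathcal K(r)\subseteq\mathcal S(r/2;\mathcal F_{r/2}).$$

*Proof.* The first inclusion is Theorem 1(a) with zero prior mean.

For the second, let $x_0\notin\mathcal S(r/2;\mathcal F_{r/2})$, and take the model $(\phi,\bar w_i)$ constructed in Theorem 1(b). It satisfies $|\bar w_i^\top\phi|\le r_i/2$, and its admissible weights satisfy $\|w_i-\bar w_i\|\le r_i/2$. Define

$$\phi_i':=\Big(\tfrac{\sqrt2}{r_i}\,\bar w_i^\top\phi,\ \tfrac1{\sqrt2}\,\phi\Big),\qquad w_i':=\Big(\tfrac{r_i}{\sqrt2},\ \sqrt2\,(w_i-\bar w_i)\Big).$$

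Then $\|\phi_i'\|\le1$, $\|w_i'\|\le r_i$, and $w_i'^\top\phi_i'=w_i^\top\phi$. A controller for the class (12) with features $\phi_i'$ would therefore contradict Theorem 1(b). ∎

The network (8) may be large. Few features suffice if they are *exogenous*. By this we mean that $\phi(t)$ is an arbitrary signal in the unit ball, revealed before $u(t)$ is chosen, and the range bound is imposed only on the realized values $W\phi(t)$. Theorem 1(a) holds in this setting too, since its proof and Lemma 3 use only realized features.

**Proposition 1.** Let Assumption 1 hold, let the weights be constant, and suppose $x_0\notin\mathcal S_N(r)$. Then there is a prior mean for $N+q$ exogenous features such that no controller enforces $\mathcal T$.

*Proof.* Take the attack, $\eta$, and $M$ from the proof of Theorem 1(b). Choose $D>\max_{p\in\mathcal F}\|p\|$ and $\epsilon\in(0,1)$ with $\epsilon^2M\le\eta$. Set

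$$\bar W:=\begin{bmatrix}0&(D/\epsilon)I_q\end{bmatrix},\qquad\phi(t):=\big(\sqrt{1-\epsilon^2}\,\mathbf 1_t,\ \epsilon\,p(t)/D\big),$$

where $\mathbf 1_0,\dots,\mathbf 1_{N-1}$ are the coordinate vectors of $\mathbb R^N$.

Run the attack with $g(t)$ replaced in the state update by $p(t)+\sqrt{1-\epsilon^2}\,(g(t)-p(t))\in\mathcal F$. This moves each successor state by at most $\epsilon^2M\le\eta$, so the run ends in a violation. The run is generated by the constant matrix

$$W=\bar W+\sum_t(g(t)-p(t))\,(\mathbf 1_t^\top,\ 0),$$

which satisfies (2) because the replies are legal. After the violation, keep the feature vector at $(0,\epsilon p/D)$ for any $p\in\mathcal F$. ∎

### D. Linear Systems

We now take $\Psi=Ax+Bu+Gg$, constant weights, and the safety specification.

For comparison, say that a design *does not anticipate learning* if its feasibility certifies a policy that stays safe even when the weights are reselected from the prior ball at every step, subject to the range bound. The scheme of [1], run with the known range bound, has this property. Its initial MPC problem remains recursively feasible under such reselection if the estimate is never updated.

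Reselection is Assumption 2 with $\lambda_i=0$ and $\mu_i=r_i$, for which the budget stays at $r$. Let $\mathcal Z(r)$ be the winning set of that game. By Theorem 1, $\mathcal Z(r)$ is the exact limit of feature-uniform designs that do not anticipate learning.

**Assumption 4.** The sets $\mathcal X$ and $\mathcal U$ are convex and contain the origin in their interiors. There is a gain $K$ such that $A_K:=A-BK$ is Schur stable.

Let $\kappa_j$ be the least nonnegative number such that

$$(A_K^jz,\,-KA_K^jz)\in\kappa_j(\mathcal X\times\mathcal U)\qquad\text{for all }z=x-x'\text{ with }x,x'\in\mathcal X.$$

Then $\kappa:=\sum_{j\ge0}\kappa_j$ is finite. A superscript $\epsilon$ denotes a winning set for the inflated constraints $(1+\epsilon)\mathcal X$ and $(1+\epsilon)\mathcal U$.

**Theorem 2.** Consider safety for a linear plant with constant weights, under Assumptions 1 and 4. The sets $\mathcal S_N(r)$ and $\mathcal S(r)$ are convex, and for every $N\ge1$,

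$$\mathcal S(r)\subseteq\mathcal S_N(r)\subseteq\mathcal S^{\kappa/N}(r)\cap\mathcal Z^{\kappa/N}\big(r/\sqrt N\big).$$

*Proof.* Suppose every $\mathcal S_N(b)$ is convex. For each forecast, the pairs $(x,u)$ satisfying the conditions in (5) form a convex set. Projecting onto $x$ and intersecting over forecasts shows that $\mathcal S_{N+1}(b)$ is convex. Convexity of $\mathcal S(r)$ follows by intersection.

Let $x_0\in\mathcal S_N(r)$, and fix a strategy that is safe for $N$ rounds from $(x_0,r)$. We construct a strategy that meets the inflated constraints forever, provided that

$$\sum_{t\in I}\|g_i(t)-p_i(t)\|^2\le r_i^2\quad\text{for every }i\text{ and every interval }I\text{ of at most }N\text{ rounds}. \tag{13}$$

Condition (13) holds in the game defining $\mathcal S(r)$ and in the game defining $\mathcal Z(r/\sqrt N)$. The construction therefore proves both inclusions on the right.

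Simulate $N$ copies of the $N$-round strategy. All start at $x_0$ and receive the same forecasts and replies. At each time $t\ge1$, restart the copy with index $t\bmod N$ at $(x_0,r)$. No copy runs for more than $N$ rounds between restarts. By (13), each copy sees only legal replies, so its states lie in $\mathcal X$ and its inputs lie in $\mathcal U$.

Let $\bar x(t)$ be the average state of the copies after the restart, and let $\bar u(t)$ be their average input. Put $\zeta:=x-\bar x$, and apply $u=\bar u-K\zeta$. Then $\zeta(0)=0$ and

$$\zeta(t+1)=A_K\zeta(t)+\tfrac1N\big(x^-(t+1)-x_0\big),$$

where $x^-(t+1)\in\mathcal X$ is the state of the restarted copy just before its restart. Summing this recursion gives $(\zeta,-K\zeta)\in\frac\kappa N(\mathcal X\times\mathcal U)$. Since $(\bar x,\bar u)\in\mathcal X\times\mathcal U$, we obtain $(x,u)\in(1+\kappa/N)(\mathcal X\times\mathcal U)$ at all times. ∎

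**Remark 3.** Theorem 2 gives a stopping rule for (5) that needs no terminal invariant set. With Proposition 1, it also bounds what can be gained by limiting the number of features. Suppose every prior mean for $N+q$ exogenous features admits a safe controller from $x_0$. Then one design is safe from $x_0$ for every number of features, with the constraints inflated by $1+\kappa/N$.

**Remark 4.** The budget can also be used in receding horizon control. Let $\mathcal O(b)\subseteq\mathcal X$ be convex sets. Suppose one law, affine in $(x,p)$, gives inputs in $\mathcal U$ on these sets and maps $\mathcal O(b)$ into $\mathcal O(b^+)$ in every legal round.

As in [12], optimize over $N$-step policies that are affine in the opponent's moves so far. For every legal play, impose the state and input constraints and $x_N\in\mathcal O(b_N)$. These constraints are convex in the policy coefficients. Substituting the realized moves and appending the terminal law gives a feasible policy at the next step. We do not claim that affine policies recover all of $\mathcal S(r)$.

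## V. Adaptation Laws

We verify Assumption 3 for two standard estimators. Both act separately on each block, so we omit the block index and write $\phi(t)=\phi(x(t))$. The values of $f$ consistent with a transition form the set

$$\mathcal C(t):=\{g\in\mathcal F:\ x(t+1)-a(x(t),u(t))-G(x(t),u(t))g\in\mathcal V\}.$$

This set is closed and convex. It contains $f(x(t),t)$ whenever $x(t)\in\mathcal X$. Any $g(t)\in\mathcal C(t)$ determines a $\hat v(t)\in\mathcal V$ satisfying (6). It remains to check that $\|g(t)-p(t)\|\le b(t)$.

### A. Dead-Zone Least Mean Squares

Set $\widehat W(0)=\bar W$, and define

$$\begin{gathered}
\hat f(t):=\widehat W(t)\phi(t),\qquad p(t):=\Pi_{\mathcal F}\hat f(t),\qquad g(t):=\Pi_{\mathcal C(t)}\hat f(t),\\
\widehat W'(t):=\widehat W(t)+\big(g(t)-\hat f(t)\big)\phi(t)^\top,\qquad \widehat W(t+1):=\bar W+\lambda\big(\widehat W'(t)-\bar W\big).
\end{gathered} \tag{14}$$

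**Lemma 3.** Under Assumptions 1 and 2, the estimator (14) satisfies Assumption 3 for every model.

*Proof.* We use the classical projection argument [3], [4] to show by induction that $\|\widehat W(t)-W(t)\|_F\le b(t)$. This holds at $t=0$.

Omit the time index, and put $f=W\phi\in\mathcal C$. Since $g$ is the projection of $\hat f$ onto $\mathcal C$,

$$\langle\hat f-f,\ g-\hat f\rangle\le-\|g-\hat f\|^2.$$

Since $g\in\mathcal F$ and projection is nonexpansive, $\|g-p\|\le\|g-\hat f\|$. Using $\|\phi\|\le1$, we obtain

$$\begin{aligned}
\|\widehat W'-W\|_F^2&=\|\widehat W-W\|_F^2+2\langle\hat f-f,\,g-\hat f\rangle+\|g-\hat f\|^2\|\phi\|^2\\
&\le b^2-\|g-p\|^2 .
\end{aligned}$$

The left side is nonnegative, so the reply is legal. By (2) and (14),

$$\|\widehat W(t+1)-W(t+1)\|_F\le\lambda\sqrt{b^2-\|g-p\|^2}+\mu=b(t+1).\qquad ∎$$

### B. Set Membership Estimation

Suppose the weights are constant and there are finitely many features. Let $\Theta(0)$ be the prior ball, and set

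$$\Theta(t+1):=\{W\in\Theta(t):\ W\phi(t)\in\mathcal C(t)\}.$$

As in [1], let $\widehat W(t)$ and $\varrho(t)$ be the Chebyshev center and radius of $\Theta(t)$, that is, the center and radius of its smallest enclosing ball.

**Lemma 4.** In this setting, the choices $p(t)=\Pi_{\mathcal F}(\widehat W(t)\phi(t))$ and $g(t)=\widehat W(t+1)\phi(t)$ satisfy Assumption 3.

*Proof.* The function $H(C):=\max_{W\in\Theta(t+1)}\|C-W\|_F^2$ is the sum of $\|C\|_F^2$ and a convex function. Its minimizer $\widehat W(t+1)$ is therefore unique, and

$$H(C)\ge\varrho(t+1)^2+\|C-\widehat W(t+1)\|_F^2\qquad\text{for every }C.$$

Projection onto $\Theta(t+1)$ does not increase $H$. Hence $\widehat W(t+1)\in\Theta(t+1)$, which gives $g(t)\in\mathcal C(t)$.

Since $\Theta(t+1)\subseteq\Theta(t)$, we have $H(\widehat W(t))\le\varrho(t)^2$. Thus

$$\|g(t)-p(t)\|^2\le\|\widehat W(t+1)-\widehat W(t)\|_F^2\le\varrho(t)^2-\varrho(t+1)^2. \tag{15}$$

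By induction, $\varrho(t)\le b(t)$ and every reply is legal. ∎

The analysis in [1] uses only $\varrho(t+1)\le\varrho(t)$. The stronger inequality (15), a standard property of enclosing balls, makes the same estimator sufficient to attain the maximal safe set.

## VI. Example: Station Keeping in Wind

A planar vehicle must stay near the origin in an unknown wind field that can use up almost all of its control authority. We take one block, constant weights, and

$$\begin{gathered}
x(t+1)=x(t)+u(t)+f(x(t))+v(t),\\
\mathcal F=\mathbb B,\quad\mathcal V=\sigma\mathbb B,\quad\mathcal X=(R+\sigma)\mathbb B,\quad\mathcal U=(1+\sigma+\tau)\mathbb B.
\end{gathered} \tag{16}$$

Here $\sigma>0$, $0<R\le1/4$, and $0\le\tau\le1/4$. The parameter $\tau$ is the spare control authority.

**Proposition 2.** For safety of (16), the set $\mathcal S(r)$ is nonempty if and only if $r\le R$. In that case it contains $(\sigma+\sqrt{R^2-r^2})\mathbb B$. In contrast, $\mathcal Z(r)$ is empty whenever $r>\sqrt\tau$.

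*Proof.* Suppose $r\le R$. Put $z:=x-\Pi_{\mathcal V}x$ and $c:=\Pi_{\mathcal F}(z+p)$, and apply the saturated cancellation law

$$u=-\Pi_{\mathcal V}x-c\in\mathcal U.$$

Then $x^+=z+g-c+v$, so $\|z^+\|\le\|z+g-c\|$. As in the analysis of optimistic gradient methods [23], the projection inequality $\langle z+p-c,\,g-c\rangle\le0$ gives

$$\|z+g-c\|^2\le\|z\|^2-2\langle p-c,\,g-c\rangle+\|g-c\|^2\le\|z\|^2+\|g-p\|^2.$$

Therefore $\|z\|^2+b^2$ never increases. If it starts at most $R^2$, the state remains in $\mathcal X$.

Suppose $r>R$. The opponent announces $p=0$ and replies with $g$ and $v$ aligned with $x+u$, of norms $\min(r,1)$ and $\sigma$. Then $\|x^+\|>R+\sigma$, so $\mathcal S(r)$ is empty.

Finally, suppose $r>\sqrt\tau$, and consider the game in which the budget stays at $r$. Put $s:=\min(r,1)>\sqrt\tau$. The opponent always chooses $v$ of norm $\sigma$ aligned with $x+u+g$. After the first round, we can then write $x=(\sigma+\zeta)\mathbf n$ with $\zeta\ge0$ and $\|\mathbf n\|=1$.

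Let $\mathbf t$ be a unit vector perpendicular to $\mathbf n$. The opponent announces $p=\sqrt{1-s^2}\,\mathbf n$ and replies with $g=p\pm s\mathbf t$, taking the sign of $\langle u,\mathbf t\rangle$. This reply is legal, and

$$\langle x+u+g,\mathbf n\rangle\ge\zeta-\tau-s^2,\qquad|\langle x+u+g,\mathbf t\rangle|\ge s.$$

Since $\zeta^+=\|x+u+g\|$, as long as $\zeta\le R\le1/4$ we have

$$(\zeta^+)^2\ge\max(\zeta-\tau-s^2,0)^2+s^2\ge\zeta^2-2\zeta(\tau+s^2)+s^2\ge\zeta^2+\frac{s^2-\tau}2 .$$

The state therefore leaves $\mathcal X$ after finitely many rounds. ∎

For $\tau=0$, the exact tolerable radius is $R$. A feature-uniform design that does not anticipate learning tolerates no positive radius, whatever its horizon or policy class.

The example also shows that the square root in Theorem 2 is sharp. Take $\tau=0$ and $R=1/8$, and inflate the constraints by $1+\epsilon$ for small $\epsilon>0$. The result is (16) with $\tau=\epsilon(1+\sigma)$ and a value of $R$ still below $1/4$. By Theorem 2 and Proposition 2, the radius tolerable without anticipating learning lies between

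$$\frac1{8\sqrt{\lceil\kappa/\epsilon\rceil}}\qquad\text{and}\qquad\sqrt{\epsilon(1+\sigma)}.$$

## VII. Discussion and Conclusions

For feature-uniform guarantees under Assumptions 1 and 2, learning constant weights is worth exactly a one-step forecast whose total squared error is bounded by the squared prior radius. Estimation and control can therefore be designed separately without loss. The estimator is a gradient step, and the safe set comes from a recursion whose dimension does not depend on the number of features.

The result has several limits. Optimality is in the worst case over models. The features in our converse can vary on a scale finer than the noise, so a particular smooth model may have a larger safe set, and probing may help for that model. The probability $\delta_0$ is positive but may be very small, so we do not characterize safety at a prescribed level of noise-induced risk. We treat worst-case costs, whereas [1] poses an expected cost. Computing $\mathcal S$ remains a reachability problem in dimension $n+k$.

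Finally, we assume that the state is measured. With noisy outputs, a prediction error can act repeatedly before it is detected, and the accounting in Assumption 3 no longer applies. Whether output feedback admits an exact description of this kind remains open.
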